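\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Bayesian Nash Equilibrium Seeking Is PPAD-complete for Three Identical Cournot Firms with Independent Private Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under complete information, a Cournot game with smooth, decreasing, concave inverse demand and constant marginal costs has a unique equilibrium, which a one-dimensional search on the aggregate finds. We study the same game when the marginal costs are private, independent and identically distributed. The input consists of the demand function and a finitely supported cost distribution. For every fixed number $n\ge3$ of firms, we prove that finding an $\epsilon$-Bayesian Nash equilibrium with inverse-polynomial $\epsilon$ is PPAD-complete, that $K$ cost values can support $2^{\Omega(K/\log K)}$ equilibria, and that deciding uniqueness is coNP-hard. PPAD-hardness persists for continuously distributed costs, with the demand and the cost quantile function given as polynomials of unrestricted degree. Hence, unless PPAD${}={}$FP, no deterministic algorithm, distributed or not, runs in time polynomial in the input size and $1/\epsilon$. Such an algorithm does exist for two firms, and a polynomial-time approximation scheme exists for every fixed $n$.

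\medskip\noindent\textbf{Keywords}: aggregative games, Bayesian games, Cournot competition, distributed algorithms, PPAD
\end{abstract}

\section{Introduction}

Aggregative games suit distributed computation because a player needs only the sum of all actions, and a network can track this sum \cite{carnevale,koshal}. The standard example is the Cournot game. If the inverse demand is smooth, decreasing and concave and the costs are convex, its equilibrium is unique \cite{szidarovszky} and can be located by binary search on total output \cite{abolhassani}. This holds even though such games need not be monotone \cite{shi}. The aggregative structure makes up for the missing monotonicity.

Zhang, Chen and Qin \cite{zhang} set out to carry distributed equilibrium seeking over to aggregative games with private continuous types. They discretized the types, bounded the resulting error, and ran a gradient method with aggregate tracking on the finite model. Their test case was a Cournot game with linear demand and independent private costs. Their convergence proof uses strict monotonicity of the stacked gradients. Other general results on uniqueness of the Bayesian Nash equilibrium (BNE) likewise rest on monotonicity \cite{ui} or contraction \cite{su}. This leaves a basic question: does the aggregative structure still make equilibrium seeking easy once the players have private information?

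For Cournot games, Einy et al.\ \cite{einy} gave duopolies with no BNE or with several, and proved uniqueness for restricted classes of industries. Hurkens \cite{hurkens} obtained multiple equilibria with private costs by truncating linear demand at price zero, which destroys concavity. On the computational side, PPAD-hardness is known for general finite Bayesian games \cite{rubinstein}. It is also known for first-price auctions with subjective priors \cite{filos21}, correlated priors \cite{chen26}, or general tie-breaking rules \cite{chenpeng}, whereas symmetric first-price auctions admit efficient algorithms \cite{filos26}. The closest result is due to Hajiaghayi and Mahdavi \cite{hajiaghayi}. They proved PPAD-hardness for complete-information Cournot competition with a fixed concave polynomial demand, on networks with a growing number of firms and markets.

We answer the question negatively in a model with one market, three identical firms, constant marginal costs and independent types. We know of no earlier hardness result, and no earlier example of multiple equilibria, for this model with smooth concave demand. Our contributions are the following.

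\begin{itemize}
\item For every fixed $n\ge3$, finding an $\epsilon$-BNE is PPAD-complete when the concave demand and a finitely supported cost distribution are the input and $\epsilon$ is inverse-polynomial. The problem stays PPAD-hard for continuous costs when the demand and the cost quantile function are polynomials of unrestricted degree (Theorem~\ref{thm:hard}).

\item For every fixed $n\ge3$, there are such games with $O(m\log m)$ cost values and at least $2^m$ equilibria. Deciding whether a game with finitely many cost values has a unique BNE is coNP-hard (Theorem~\ref{thm:many}).

\item Two elementary algorithms mark the limits of the hardness. With two firms, exchanging best responses converges to the unique BNE and gives a running time polynomial in $1/\epsilon$. For every fixed $n$, time $2^{O(1/\epsilon)}$ times a polynomial suffices (Theorem~\ref{thm:alg}).
\end{itemize}

Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:form} states the problem. Section~\ref{sec:dis} reduces it to a fixed-point problem, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:sim} contains the main construction, from which Section~\ref{sec:hard} derives the hardness results. Section~\ref{sec:con} concludes.

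\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$ and $u_+=\max\{u,0\}$. The projection onto a closed convex set $C$ is $\Pi_C$. Norms and Lipschitz constants refer to the maximum norm unless $\|\cdot\|_2$ is written. The number $n$ of firms is fixed, and constants hidden in asymptotic notation depend only on $n$.

\subsection{The class PPAD}
We use two facts about the class PPAD \cite{papadimitriou}. First, consider a family of maps $F:[0,1]^d\to[0,1]^d$ that have a common Lipschitz constant and can be evaluated at rational points in polynomial time. Finding $x$ with $\|x-F(x)\|\le\delta$ is in PPAD \cite{etessami}.

Second, an instance of \textsc{Pure-Circuit} is a set of nodes and gates, each node being the output of exactly one gate. A solution labels every node true, false or undefined, subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is true if both inputs are false, and it is false if some input is true.
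\item A PURIFY gate has one input and two outputs. At least one output is defined. If the input is defined, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite[Theorem 2.1]{deligkas}.

\subsection{Threshold networks}
The following is a variant of the threshold games of Papadimitriou and Peng \cite{peng}; see also \cite{deligkas}.

\begin{definition}
A \emph{threshold network} has nodes $j\in[N]$, each with an input set $I_j\subseteq[N]$ of size at most two and a bias $\beta_j\in\{-\frac12,0,\frac12,1\}$. Put $S_j(y)=\beta_j+\sum_{l\in I_j}y_l$. A \emph{solution} is a vector $y\in[-\frac98,\frac98]^N$ such that, for all $j$,
\[
S_j(y)\ge\tfrac14\ \Rightarrow\ y_j\le-1,\qquad S_j(y)\le-\tfrac14\ \Rightarrow\ y_j\ge1 .
\]
A \emph{strict solution} is a vector $\chi\in\{-1,1\}^N$ with $\chi_jS_j(\chi)\le-\frac12$ for all $j$.
\end{definition}

Call node $j$ true if $y_j\ge1$, false if $y_j\le-1$, and undefined otherwise. In every solution:
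\begin{itemize}
\item a node with two inputs and bias $1$ obeys the NOR rule;
\item a node with one input and bias $0$ or $\pm\frac12$ negates a defined input (with bias $0$ we call it a NOT gate);
\item if two nodes have the same single input $l$ and biases $\frac12$ and $-\frac12$, then the first is false or the second is true, according to the sign of $y_l$. We call such a pair a \emph{splitter}.
\end{itemize}
A NOT gate followed by a splitter obeys the PURIFY rule. This proves the next lemma.

\begin{lemma}\label{lem:net}
Finding a solution of a threshold network is PPAD-hard.
\end{lemma}

\section{Problem Formulation}\label{sec:form}

There are $n\ge2$ firms, whose types $\theta_1,\dots,\theta_n$ are independent and uniform on $[0,1]$. Firm $i$ observes $\theta_i$, has the constant marginal cost $c(\theta_i)$, and chooses an output $x_i\in[0,\bar x]$. Its loss, the negative of its profit, is
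\[
f(x_i,X,\theta_i)=\big(c(\theta_i)-P(X)\big)x_i,\qquad X=x_1+\dots+x_n .
\]
Here $P$ is the inverse demand and $c$ is the quantile function of the common cost distribution. The following is assumed throughout.

\begin{assumption}\label{ass}
The function $c:[0,1]\to\mathbb R$ is nondecreasing. The function $P:[0,n\bar x]\to\mathbb R$ is differentiable, and its slope $a=-P'$ is positive, nondecreasing and Lipschitz continuous.
\end{assumption}

Put $\alpha=a(0)$ and $\Lambda=a(n\bar x)+\bar x\,\Lip(a)$. A strategy is a measurable map $\sigma_i:[0,1]\to[0,\bar x]$, and the expected loss of firm $i$ is $J_i(\sigma)=\E f\big(\sigma_i(\theta_i),\sum_j\sigma_j(\theta_j),\theta_i\big)$.

\begin{definition}
A profile $\sigma$ is an \emph{$\epsilon$-BNE} if $J_i(\sigma)\le J_i(\sigma_i',\sigma_{-i})+\epsilon$ for every firm $i$ and strategy $\sigma_i'$. A \emph{BNE} is a $0$-BNE. Profiles that agree almost everywhere are identified.
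\end{definition}

\begin{remark}
If the realized costs $c_i$ were public, the equilibrium conditions would read $x_i=\Pi_{[0,\bar x]}\big((P(X)-c_i)/a(X)\big)$. The right side is continuous and nonincreasing in $X$. So exactly one aggregate is consistent with these conditions, and bisection finds it with one network sum per step.
\end{remark}

Additive accuracy needs a scale. A game is \emph{normalized} if $\bar x=1$, both $P$ and $c$ take values in $[0,1]$, $a\le1$, and $\Lip(a)\le1$. It is \emph{explicit} if, in addition, $c$ is a step function, $a$ is piecewise linear, and $P(0)$ and all breakpoints and values are listed as rational numbers.

\begin{problem}[\textsc{Cournot}$_n$]
Given an explicit game with $n$ firms and an integer $1/\epsilon$ in unary, find an $\epsilon$-BNE whose strategies are rational step functions.
\end{problem}

\section{Reduction to a fixed-point problem}\label{sec:dis}

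This section shows that every BNE is symmetric and gives a quantitative version for $\epsilon$-BNE.

A firm with marginal cost $c$ that produces $x$ against a rival total $Y$ has marginal loss $c+g(x,Y)$, where
\[
g(x,Y)=-P(x+Y)+x\,a(x+Y).
\]
The difference quotients of $g$ lie in $[2\alpha,2\Lambda]$ in the variable $x$, and in $[0,\Lambda]$ in the variable $Y$. For a random $Y$, the expected loss is therefore $2\alpha$-strongly convex in $x$. Let $\BR(c,Y)$ be its minimizer on $[0,\bar x]$.

\begin{lemma}\label{lem:br}
Let $\kappa=\Lambda/(\Lambda+\alpha)$. For rival totals $Y,Y'$ on a common probability space,
\[
|\BR(c,Y)-\BR(c,Y')|\le\min\Big\{\frac{\Lambda}{2\alpha}\E|Y-Y'|,\ \kappa\,\|Y-Y'\|\Big\}.
\]
\end{lemma}

\begin{proof}
Suppose $x=\BR(c,Y)$ exceeds $x'=\BR(c,Y')$ by $d>0$. The optimality conditions give $\E g(x,Y)\le-c\le\E g(x',Y')$. Hence
\[
2\alpha d\le\E[g(x,Y)-g(x',Y)]\le\E[g(x',Y')-g(x',Y)]\le\Lambda\,\E|Y-Y'| .
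\]
With $D=\|Y-Y'\|$ we also have
\[
g(x,Y)=g(x',Y+d)+d\,a(x+Y)\ge g(x',Y')-\Lambda(D-d)_++\alpha d .
\]
Taking expectations yields $\alpha d\le\Lambda(D-d)_+$, that is, $d\le\kappa D$.
\end{proof}

For a single strategy $\tau$, define
\[
T(\tau)(\theta)=\BR\big(c(\theta),\tau(\theta_2)+\dots+\tau(\theta_n)\big).
\]
By Lemma~\ref{lem:br}, the map $T$ is $(n-1)\kappa$-Lipschitz.

\begin{lemma}\label{lem:sym}
Let $\sigma$ be an $\epsilon$-BNE and let $\tau_1$ be the best response of firm $1$ to it. Then
\[
\E|\sigma_1-\tau_1|\le\sqrt{\epsilon/\alpha},\qquad \|\tau_1-T(\tau_1)\|\le2n^2(\Lambda/\alpha)^2\sqrt{\epsilon/\alpha}.
\]
Moreover, the BNE are exactly the profiles $(\tau,\dots,\tau)$ with $T(\tau)=\tau$.
\end{lemma}

\begin{proof}
Let $\tau_i$ be the best response of firm $i$ to $\sigma$. Strong convexity gives $\alpha\E|\sigma_i-\tau_i|^2\le\epsilon$, which proves the first bound. By Lemma~\ref{lem:br}, $\tau_i$ is uniformly within $\delta_0=\frac{n\Lambda}{2\alpha}\sqrt{\epsilon/\alpha}$ of the best response to $\tau_{-i}$.

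Under the profile $(\tau_1,\dots,\tau_n)$, firms $i$ and $j$ face totals distributed as $\tau_j(\theta)+Z$ and $\tau_i(\theta)+Z$. Here $Z$ is the output of the other $n-2$ firms and $\theta$ is an independent uniform type. Lemma~\ref{lem:br} gives $\|\tau_i-\tau_j\|\le2\delta_0+\kappa\|\tau_i-\tau_j\|$, so $\|\tau_i-\tau_j\|\le4\delta_0\Lambda/\alpha$. Replacing each rival of firm $1$ by a copy of $\tau_1$ gives
\[
\|\tau_1-T(\tau_1)\|\le\delta_0+4(n-1)\delta_0\Lambda/\alpha\le4n\delta_0\Lambda/\alpha,
\]
which is the second bound. For $\epsilon=0$, all $\sigma_i$ equal one fixed point of $T$. Conversely, a fixed point clearly gives a BNE.
\end{proof}

If $c$ is a step function, we call its intervals \emph{classes} and write $c_t$ for the cost of class $t$. Best responses are constant on classes. So $T$ acts on vectors $x=(x_t)$ with one coordinate per class, and it has a fixed point by Brouwer's theorem. Let
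\[
\Phi_t(x)=c_t+\E g(x_t,Y),
\]
where $Y$ is the total of $n-1$ rivals who play $x$. If $0<T(x)_t<\bar x$, then
\begin{equation}\label{eq:res}
\Phi_t(x)=\lambda\,\big(x_t-T(x)_t\big)\quad\text{for some }\lambda\in[2\alpha,2\Lambda].
\end{equation}

\section{Algorithms}\label{sec:alg}

For two firms, consider the distributed iteration in which the firms exchange their current strategies and update by
\begin{equation}\label{eq:iter}
\sigma_1^{k+1}=T(\sigma_2^k),\qquad \sigma_2^{k+1}=T(\sigma_1^k).
\end{equation}
Uniqueness results for Bayesian Cournot duopolies are known \cite{einy}. We include the short argument for comparison with the case $n\ge3$.

\begin{theorem}\label{thm:alg}
\begin{enumerate}
\item[(a)] For $n=2$ the BNE is unique, and the $k$-th iterate of \eqref{eq:iter} is within $\kappa^k\bar x$ of it. The problem \textsc{Cournot}$_2$ is solvable in polynomial time.
\item[(b)] For every fixed $n$, \textsc{Cournot}$_n$ is solvable in time $2^{O(1/\epsilon)}$ times a polynomial in the size of the game.
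\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $n=2$ the map $T$ is a $\kappa$-contraction, so the first claim follows from Lemma~\ref{lem:sym}. Given an explicit game, replace $P(X)$ by $P(X)-\epsilon X/8$. Losses change by at most $\epsilon/4$, so it suffices to find an $\epsilon/2$-BNE of the new game. In that game $1-\kappa=\Omega(\epsilon)$, and losses are $O(1)$-Lipschitz in the outputs. Hence $O(\epsilon^{-1}\log(2/\epsilon))$ rounds of \eqref{eq:iter} suffice, with each best response computed by bisection to within a small multiple of $\epsilon^2$.

(b) A fixed point of $T$ is nonincreasing in $\theta$. It is therefore within $2/H$ in $L^1$ of a nonincreasing step function whose breakpoints and values are multiples of $1/H$. If all firms play that function, the result is an $O(1/H)$-BNE. There are at most $4^H$ such functions. For each, the largest gain from deviating can be computed to within $O(1/H)$ in polynomial time, by trying every multiple of $1/H$ in every class. Take $H$ to be a large multiple of $1/\epsilon$ and return the best candidate.
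\end{proof}

\section{Simulation of threshold networks}\label{sec:sim}

In this section we show that three identical firms can simulate any threshold network.

\begin{theorem}\label{thm:sim}
Fix $n\ge3$. From a threshold network with $N\ge2$ nodes one can construct, in polynomial time, an explicit $n$-firm game with $O(N\log N)$ classes, a number $\epsilon>0$, and a map $\sigma\mapsto y(\sigma)\in\mathbb R^N$ with the following properties. The numbers $1/\epsilon$ and $\Lambda/\alpha$ are polynomially bounded in $N$, the map is computable in polynomial time on rational step functions, and:
\begin{enumerate}
\item[(a)] for every $\epsilon$-BNE $\sigma$, the vector $y(\sigma)$ is a solution of the network;
\item[(b)] for every strict solution $\chi$, exactly one BNE satisfies $\chi_jy_j(\sigma)\ge1$ for all $j$.
\end{enumerate}
\end{theorem}

The idea is as follows. Extra rival output raises the marginal loss of a firm producing $x$ at the rate $a(X)+x\,a'(X)$. A large producer thus reacts to the curvature $a'$, while a very small producer reacts almost only to the level $a$. Pairing high-output with low-output firms is also used in \cite{hajiaghayi}, where separate markets determine who interacts with whom. Here every class meets every other class in one market, so the demand function must do the wiring.

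We arrange that the total output identifies the classes present, and that only narrow ranges of totals occur. The curvature inside these ranges and the rise of $a$ between them can then be chosen separately. The former makes large producers follow small ones, and the latter makes small producers follow large ones. The second effect is weak. We amplify it by repeated doubling, using events in which a firm meets two rivals of the same class. This is where the third firm is needed.

\subsection{Construction}

We may assume that $N$ is larger than a constant depending on $n$. Otherwise add nodes with no inputs and bias $1$, which are false in every solution. We build the game in convenient units and normalize it at the end. Set
\[
p=N^{-25},\qquad B=N^{60},\qquad \xi=N^{-140},\qquad r=N^{-142},
\]
and let $L$ be the even integer with $N^{28}\le2^L<4N^{28}$.

\paragraph{Classes.}
Each node $j$ has two \emph{small} classes $s_j^-,s_j^+$ and $L+1$ \emph{large} classes $\ell_{j,0},\dots,\ell_{j,L}$. The class $o_j=\ell_{j,L}$ is its \emph{terminal}. These $K=N(L+3)\le N^2$ classes are called \emph{active}, and each has probability $p$. One more class, labelled $0$, has probability $p_0=1-Kp$. Let
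\[
\pi=(n-1)Kp=O(N^{-23}),\qquad \pi_1=(n-1)p\,p_0^{\,n-2}\in[p,np].
\]
Thus $\pi$ is the expected number of active rivals of a firm, and $\pi_1$ is the probability that it has exactly one active rival and this rival is of a specified class.

\paragraph{Base outputs.}
Number the large classes $k=1,2,\dots$, and let $M=4N^6$ and $\bar x=2M^3$. The $k$-th large class has base output $q_t=M^3+k^3M^2+k^2M+k<\bar x-1$. The other base outputs are
\[
q_0=0,\qquad q_{s_j^-}=(2N+2j-1)\xi,\qquad q_{s_j^+}=(2N+2j)\xi .
\]
The \emph{state} is the multiset $e$ of active classes drawn by the $n$ firms. Write $m_t(e)$ for the multiplicity of $t$ in $e$, $\Pr(e)$ for the probability of $e$, and $q(e)=\sum_tm_t(e)q_t$ for its base total. All base totals lie in $\xi\mathbb Z$.

\begin{lemma}\label{lem:sidon}
A base total is an integer if and only if the state has no small member. If a state has at most three large members and at most one small member, counted with multiplicity, then no other state has the same base total.
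\end{lemma}

\begin{proof}
The small members contribute at most $4nN\xi<1$, so their sum is the fractional part of $q(e)$. One small member contributes a number in $[(2N+1)\xi,4N\xi]$ that identifies it, and two or more contribute more than $4N\xi$.

Four or more large members contribute at least $4M^3$. At most three contribute less than $4M^3$, and since $3K^3<M$, the base-$M$ digits of their sum are their number and the first three power sums of their indices. By Newton's identities these determine the multiset of indices.
\end{proof}

\paragraph{Demand.}
Let $w$ be the odd function that vanishes on $[0,1]$, equals $10(u-1)$ for $u\in[1,1.1]$, and equals $1$ beyond. The slope $a(X)$ is $1$ plus the following continuous, nonnegative, nondecreasing terms.

\begin{itemize}
\item \emph{Walls.} For each large class $t$, the term $1+w\big((X-q_t)/r\big)$.

\item \emph{Springs.} The springs of node $j$ are the states
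\[
e_{j,0}=\{s_j^-,\ell_{j,0}\},\quad e_{j,1}=\{s_j^+,\ell_{j,0},\ell_{j,1}\},\quad e_{j,h}=\{\ell_{j,h-1},\ell_{j,h-1},\ell_{j,h}\}\quad(2\le h\le L).
\]
Since $n\ge3$, each has probability at least $p^3/2$. For each spring $e$ we add
\[
b_e\,\Pi_{[0,4nr]}\big(X-q(e)+2nr\big),\qquad b_e=\frac{Bnp}{\Pr(e)}=O(N^{110}).
\]

\item \emph{Steps.} For each node $j$ and input $l\in I_j$, the term $\Pi_{[0,1]}\big(3(X-q_{s_j^-}-q_{o_l})/\xi-1\big)$.
\end{itemize}

A wall rises by $2$, a step by $1$, and a spring term by $O(N^{-32})$. Hence $\alpha=1$, $a\le N^2$, and $\Lambda$ is polynomially bounded. Each step rises only on the middle third between two consecutive points of $\xi\mathbb Z$. Each wall or spring term rises only within $2nr<\xi/3$ of its center, which lies in $\xi\mathbb Z$. Therefore:
\begin{equation}\label{eq:window}
\text{within $\xi/3$ of a base total, only a wall or spring term centered at that total can vary.}
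\end{equation}
Put $P(X)=(n+1)\bar xN^2+1-\int_0^Xa$. Then $P\ge1$ and $1\le-g\le P(0)=O(N^{20})$.

\paragraph{Costs.}
Let $Y^0$ be the total of $n-1$ rivals who produce their base outputs. Define
\[
c_0=P(0),\qquad c_t=-\E g(q_t,Y^0)+r\,d_t\quad(t\text{ active}),
\]
where $d_t=\pi_1\beta_j$ for $t=s_j^+$ and $d_t=0$ otherwise. All costs are positive. Arrange the classes along $[0,1]$ in order of cost. Then Assumption~\ref{ass} holds, and all data are rational and computable in polynomial time.

For a vector $x$ with $x_0=0$ we use the coordinates
\[
v_t=(x_t-q_t)/r\quad(t\text{ active}),\qquad y_j=v_{o_j},\qquad V_e=\sum_tm_t(e)v_t .
\]
The totals $Y$ and $Y^0$ are always evaluated at the same draw of the rivals' classes.

\subsection{Best responses}

We first show that best responses are pulled toward the base outputs, however far away the active rivals play.

\begin{lemma}\label{lem:loc}
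Class $0$ has best response $0$ to every profile. If $x_0=0$ and $D=\|x-q\|$, then
\[
|T(x)_t-q_t|\le1.1\,r\quad(t\text{ large}),\qquad |T(x)_t-q_t|=O(N^{-20})\,(D+r)\quad(t\text{ small}).
\]
\end{lemma}

\begin{proof}
The first claim holds because $c_0+g\ge0$.

Let $t$ be large and $u\ge q_t+1.1r$. Its marginal loss at output $u$ is $\E[g(u,Y)-g(q_t,Y^0)]$. With probability at least $1-\pi$ no rival is active. Then $Y=Y^0=0$, and the wall gives
\[
g(u,0)-g(q_t,0)\ge q_t\big(a(u)-a(q_t)\big)\ge1 .
\]
The remaining event contributes at most $\pi P(0)=O(N^{-3})$ in absolute value. So the marginal loss is positive. In the same way it is negative for $u\le q_t-1.1r$.

Let $t$ be small. Strong convexity gives
\[
2|T(x)_t-q_t|\le|c_t+\E g(q_t,Y)|\le r|d_t|+N^2\,\E|Y-Y^0|+q_t\,\E|a(q_t+Y)-a(q_t+Y^0)| .
\]
The first two terms are $O(N^{-25})r$ and at most $N^2\pi D=O(N^{-21})D$. For the third, recall that $q_t\le4N\xi$. If $nD>\xi/3$, it is at most $4N\xi\cdot N^2\pi=O(N^{-20})D$. If $nD\le\xi/3$, we apply \eqref{eq:window}. The base total $q_t+Y^0$ is not an integer, so no wall is centered there. The third term is then at most $4N\xi\cdot nD\max_eb_e=O(N^{-29})D$.
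\end{proof}

Near the base outputs the marginal losses have a simple form.

\begin{lemma}\label{lem:exp}
Let $x_0=0$, $\|v\|\le2$ and $V'=(Y-Y^0)/r$. Then
\begin{align}
\frac{\Phi_t(x)}{r\,q_t}&=B\sum_{\text{springs }e}m_t(e)V_e+\frac{p_0^{\,n-1}}{r}\,w(v_t)+R_t(v)&&(t\text{ large}),\label{eq:large}\\
\frac{\Phi_t(x)}{r}&=d_t+\E\big[a(q_t+Y^0)(2v_t+V')\big]+R_t(v)&&(t\text{ small}).\label{eq:small}
\end{align}
Here $R_t(0)=0$. On $\{\|v\|\le2\}$, the function $R_t$ is $O(N^2)$-Lipschitz for large $t$ and $O(N^{-29})$-Lipschitz for small $t$.
\end{lemma}

\begin{proof}
Put $X^0=q_t+Y^0$, $V=v_t+V'$ and $X=X^0+rV$. By the definition of $c_t$,
\begin{equation}\label{eq:exact}
\frac{\Phi_t(x)}{r}=d_t+\E\Big[\frac1r\int_{X^0}^{X}a+v_t\,a(X)+\frac{q_t}{r}\big(a(X)-a(X^0)\big)\Big].
\end{equation}
We have $|V|\le2n$. By \eqref{eq:window} and Lemma~\ref{lem:sidon}, the difference $a(X)-a(X^0)$ equals $w(v_t)$ if $t$ is large and the state is $\{t\}$. It equals $b_erV_e$ if the state is a spring $e$, and it is zero in all other states.

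Given that the firm has class $t$, the state $\{t\}$ has probability $p_0^{\,n-1}$ and a spring $e$ has probability $m_t(e)\Pr(e)/(np)$. For large $t$, the last term in \eqref{eq:exact} therefore gives the first two terms of \eqref{eq:large}. The other terms vanish at $v=0$ and are $O(N^2)$-Lipschitz, because $a\le N^2$ and $a(X)$ is $O(1)$-Lipschitz in $v$. Dividing by $q_t\ge1$ preserves this bound.

For small $t$, let $b=b_e$ if the state is a spring $e$, and $b=0$ otherwise. Then \eqref{eq:exact} becomes \eqref{eq:small} with
\[
R_t(v)=\E\big[b\,(rV^2/2+rv_tV+q_tV)\big].
\]
Its Lipschitz constant is $O(N^{110}\cdot N\xi)=O(N^{-29})$.
\end{proof}

The next lemma shows that a terminal which violates its threshold rule is not close to its best response. Put $\delta=rN^{-29}/(2\Lambda)$.

\begin{lemma}\label{lem:gate}
Let $x_0=0$ and $\|v\|\le\frac98$, and suppose that $|x_t-T(x)_t|\le\delta$ for every active class $t$ other than the terminals. Then for every node $j$:
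\begin{enumerate}
\item[(a)] if $S_j(y)\ge\frac14$ and $y_j\ge-1$, then $T(x)_{o_j}<x_{o_j}-\delta$;
\item[(b)] if $S_j(y)\le-\frac14$ and $y_j\le1$, then $T(x)_{o_j}>x_{o_j}+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loc}, all active classes have interior best responses, and $v_t=O(N^{-20})$ for small $t$. By \eqref{eq:res}, $|\Phi_t(x)|\le rN^{-29}$ for every active non-terminal class. We prove (a), and write $v_\pm$, $v_h$, $V_h$ for $v_{s_j^\pm}$, $v_{\ell_{j,h}}$, $V_{e_{j,h}}$.

\emph{Step 1: the small classes detect the sign of $S_j$.} Let $a_\pm=a(q_{s_j^\pm}+Y^0)$. The two arguments are consecutive points of $\xi\mathbb Z$, and neither is an integer. So no wall varies between them, and spring terms rise by $O(N^{-32})$ between them. By Lemma~\ref{lem:sidon}, a step lies between them exactly when there is one active rival and its class is $o_l$ with $l\in I_j$. For each $l$ this event has probability $\pi_1$, and on it $V'=y_l$.

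Subtract \eqref{eq:small} for $s_j^-$ from \eqref{eq:small} for $s_j^+$. This gives
\begin{align*}
2\,\E[a_-]\,(v_--v_+)&=\pi_1\beta_j+\E\big[(a_+-a_-)(2v_++V')\big]+O(N^{-29})\\
&=\pi_1\Big(\beta_j+\sum_{l\in I_j}(y_l+2v_+)\Big)+O(N^{-29})=\pi_1\big(S_j(y)+O(N^{-4})\big).
\end{align*}
Since $\pi_1\ge N^{-25}$, $a_-\le N^2$ and $S_j(y)\ge\frac14$, we obtain
\begin{equation}\label{eq:signal}
v_--v_+\ge N^{-27}/10 .
\end{equation}

\emph{Step 2: the large classes amplify the difference.} Suppose that the conclusion of (a) fails. Then $\Phi_{o_j}(x)\le rN^{-29}$ by \eqref{eq:res}. For $1\le h\le L$ put $u_h=(-1)^{h-1}v_h$ and $E_h=(-1)^{h-1}V_h$. Then $E_h=u_h-2u_{h-1}$ for $h\ge2$, and $u_L=-y_j\le1$ because $L$ is even. Let $\mu=p_0^{\,n-1}/(rB)$ and $\eta=N^{-57}$. Dividing \eqref{eq:large} by $B$ and using that $w$ is odd, we get
\begin{align}
E_L+\mu w(u_L)&\ge-\eta,\label{eq:top}\\
E_h-2E_{h+1}+\mu w(u_h)&\ge-\eta\qquad(1\le h<L),\label{eq:mid}\\
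V_0+V_1+\mu w(v_0)&\le\eta.\label{eq:bot}
\end{align}
Let $\zeta=2^{L+1}\eta\le8N^{-29}$. We claim that for $h=L,L-1,\dots,1$,
\[
u_h\le2^{h-L}+\zeta,\qquad E_h\ge-(2^{L-h+1}-1)\eta\ge-\zeta .
\]
For $h=L$ this follows from \eqref{eq:top}, since $u_L\le1$ gives $w(u_L)\le0$. If the claim holds for $h+1$, then
\[
u_h=(u_{h+1}-E_{h+1})/2\le2^{h-L}+\zeta<1 .
\]
So $w(u_h)\le0$, and \eqref{eq:mid} gives $E_h\ge2E_{h+1}-\eta$. This proves the claim.

For $h=1$ it says that $v_1\le2^{1-L}+\zeta$ and $V_1\ge-\zeta$. Hence $v_0=V_1-v_+-v_1>-1$, so $w(v_0)\ge0$, and \eqref{eq:bot} gives $V_0\le\zeta+\eta$. Therefore
\[
v_--v_+=V_0-V_1+v_1\le2^{1-L}+3\zeta+\eta=O(N^{-28}),
\]
which contradicts \eqref{eq:signal}.

For (b), Step 1 gives $v_+-v_-\ge N^{-27}/10$. If the conclusion fails, then \eqref{eq:top}--\eqref{eq:bot} hold for $-v$, and Step 2 gives the same contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

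\begin{proof}
Given a profile $\sigma$, set $x_0=0$ and let $x_t$ be the average of $\sigma_1$ over the active class $t$. Define $y_j(\sigma)=(x_{o_j}-q_{o_j})/r$. Let $1/\epsilon$ be the least integer with $(2n^2\Lambda^2+n/p)\sqrt\epsilon\le\delta$. It is polynomially bounded in $N$.

\emph{Part (a).} Let $\sigma$ be an $\epsilon$-BNE, and let $\tau_1$ be as in Lemma~\ref{lem:sym}. It is constant on classes and vanishes on class $0$, so $\|x-\tau_1\|\le\sqrt\epsilon/p$. Since $T$ is $(n-1)$-Lipschitz, Lemma~\ref{lem:sym} gives $\|x-T(x)\|\le\delta$. By Lemma~\ref{lem:loc}, the number $D=\|x-q\|$ satisfies
\[
D\le\delta+\max\{1.1r,\ O(N^{-20})(D+r)\}.
\]
Hence $\|v\|\le\frac98$. Lemma~\ref{lem:gate} now applies, and it shows that $y(\sigma)$ obeys both threshold rules.

\emph{Part (b), existence.} Let $Q$ be the box of vectors with $x_0=0$, $\|v\|\le1.1$, and $\chi_jy_j\ge1$ for all $j$. By Brouwer's theorem, $\Pi_Q\circ T$ has a fixed point $x\in Q$. By Lemma~\ref{lem:loc}, $T(x)$ satisfies all constraints of $Q$ except possibly those of the form $\chi_jy_j\ge1$. So $x_t=T(x)_t$ for all non-terminal classes.

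Suppose that $x_{o_j}\ne T(x)_{o_j}$ and $\chi_j=-1$. Then $y_j=-1$ and $T(x)_{o_j}>x_{o_j}$. But $S_j(y)\ge S_j(\chi)-0.2\ge\frac14$, which contradicts Lemma~\ref{lem:gate}(a). The case $\chi_j=1$ contradicts Lemma~\ref{lem:gate}(b). Thus $T(x)=x$.

\emph{Part (b), uniqueness.} By Lemmas~\ref{lem:sym} and \ref{lem:loc}, every BNE with $\chi_jy_j\ge1$ for all $j$ is a point of $Q$ at which $\Phi_t=0$ for all active $t$. Let $\Delta$ be the difference of the coordinates $v$ of two such points. We show that every coordinate of $\Delta$ is $o(1)\|\Delta\|$, uniformly as $N\to\infty$. This forces $\Delta=0$.

For small $t$, equation \eqref{eq:small} and $a\ge1$ give
\[
2|\Delta_t|\le\big(N^2\pi+O(N^{-29})\big)\|\Delta\| .
\]
For a terminal $o_j$, both points lie on the same piece of $w$ of slope $10$. So \eqref{eq:large} gives $|\Delta_{o_j}|=O(rB)\|\Delta\|$.

It remains to treat $\Delta_h=\Delta_{\ell_{j,h}}$ for $h<L$. Let $G\in\mathbb R^{L+1}$ have the entries $G_h=\sum_tm_t(e_{j,h})\Delta_t$. Let $\tilde G$ be the same vector with the small and terminal classes left out of the sum. The previous bounds give $\|G-\tilde G\|_2=o(1)\|\Delta\|$. We have
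\[
\tilde G_0=\Delta_0,\qquad \tilde G_L=2\Delta_{L-1},\qquad \tilde G_h=2\Delta_{h-1}+\Delta_h\quad(2\le h<L),
\]
so backward induction gives $|\Delta_h|\le\|\tilde G\|_2$ for all $h<L$. Now subtract the equations \eqref{eq:large} for $\ell_{j,h}$ at the two points, multiply by $\Delta_h$, and sum over $h<L$. The wall terms are nonnegative because $w$ is nondecreasing. Hence
\[
B\,\langle G,\tilde G\rangle\le O(LN^2)\,\|\Delta\|\,\|\tilde G\|_2 .
\]
It follows that $\|\tilde G\|_2\le\|G-\tilde G\|_2+O(LN^2/B)\|\Delta\|=o(1)\|\Delta\|$, as required.

\emph{Normalization.} Measure output in units of $\bar x$, and divide prices and marginal costs by a polynomially bounded integer $Z$ large enough to make the game normalized. All losses are divided by $\bar xZ$, and $\Lambda/\alpha$ is unchanged. Replacing $\epsilon$ by $\epsilon/(\bar xZ)$ completes the proof.
\end{proof}

\section{Hardness of equilibrium seeking}\label{sec:hard}

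We can now prove the main result.

\begin{theorem}\label{thm:hard}
Fix $n\ge3$.
\begin{enumerate}
\item[(a)] \textsc{Cournot}$_n$ is PPAD-complete.
\item[(b)] The problem remains PPAD-hard if the input is instead a normalized game in which $P$ and $c$ are polynomials, given by their rational coefficients, and $c'>0$ on $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Hardness follows from Lemma~\ref{lem:net} and Theorem~\ref{thm:sim}(a). For membership, let $F(x)_t=\Pi_{[0,1]}(x_t-\Phi_t(x))$. In an explicit game with fixed $n$, this map is $O(1)$-Lipschitz and computable in polynomial time, and $|\Phi_t|\le2$. Suppose that $\|x-F(x)\|\le\epsilon/3$. For every $u\in[0,1]$, the projection inequality gives $\Phi_t(x)(F(x)_t-u)\le\epsilon/3$, and so $\Phi_t(x)(x_t-u)\le\epsilon$. By convexity, no class gains more than $\epsilon$ by deviating. Hence $(x,\dots,x)$ is an $\epsilon$-BNE.

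(b) Take the game and the number $\epsilon$ from Theorem~\ref{thm:sim}. Let $\tilde P$ be the Bernstein polynomial of $P$ of degree $d$ on $[0,n]$. Its values and first derivatives are averages of values and difference quotients of $P$. Its second derivative is $1-1/d$ times an average of second difference quotients. So $\tilde P$ satisfies Assumption~\ref{ass} and the normalization, and $\|P-\tilde P\|=O(d^{-1/2})$.

Let $c_d(\theta)=\E\,c(W/d)$, with $W$ binomial with parameters $d$ and $\theta$, be the Bernstein polynomial of $c$. It is nondecreasing. The function $c$ is a constant plus jumps of total size at most $1$. For a jump at $\theta^*$, Chebyshev's inequality bounds the probability that $W/d$ is not strictly on the same side of $\theta^*$ as $\theta$ by $\min\{1,1/(4d(\theta-\theta^*)^2)\}$. Integrating over $\theta$ gives $\int_0^1|c-c_d|=O(d^{-1/2})$. Put
\[
\tilde c(\theta)=(1-\epsilon/16)\,c_d(\theta)+\epsilon\theta/16 ,
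\]
which takes values in $[0,1]$ and has a positive derivative.

For a suitable $d=O(\epsilon^{-2})$, replacing $(P,c)$ by $(\tilde P,\tilde c)$ changes every $J_i(\sigma)$ by at most $\epsilon/4$. The new game is computable in polynomial time, and each of its $\epsilon/2$-BNE is an $\epsilon$-BNE of the old game.
\end{proof}

\begin{remark}
One machine can simulate a distributed algorithm. So, unless PPAD${}={}$FP, no deterministic distributed algorithm solves these games with total work polynomial in the input size and $1/\epsilon$. This holds for every communication graph, discretization and choice of tracked aggregate. By the perturbation argument above, it also holds after adding a sufficiently small inverse-polynomial multiple of $x_i^2$ to $f$. In case (b), the loss is then strictly convex in $x_i$ and Lipschitz in the atomless type, as assumed in \cite{zhang}.
\end{remark}

Theorem~\ref{thm:sim}(b) also gives information on the number of equilibria.

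\begin{theorem}\label{thm:many}
Fix $n\ge3$.
\begin{enumerate}
\item[(a)] For every $m\ge2$, some explicit game with $O(m\log m)$ cost values has at least $2^m$ BNE.
\item[(b)] Deciding whether an explicit game has a unique BNE is coNP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Two NOT gates that feed each other have two strict solutions. Apply Theorem~\ref{thm:sim}(b) to $m$ disjoint pairs.

(b) Let $\varphi$ be a CNF formula. We may assume that the all-false assignment does not satisfy it. From NOR and NOT gates we obtain AND and OR gates that are correct on defined inputs. Such an AND gate is false as soon as one input is false.

For each variable, create a node $A_i$ and apply a splitter to it. The first node of the splitter represents the negative literal. The negation of the second node represents the positive literal. These two nodes are correct when $A_i$ is defined, and in every solution at least one of them is false. Evaluate $\varphi$ on the literal nodes with OR and AND gates, and call the result $C$. Finally, let $A_i$ be the output of an AND gate with inputs $A_i$ and $C$. Every cycle of this network passes through some $A_i$.

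Giving the nodes $A_i$ the all-false assignment, or any satisfying assignment, and evaluating the gates yields a strict solution. So if $\varphi$ is satisfiable, the game of Theorem~\ref{thm:sim} has at least two BNE.

Suppose that $\varphi$ is unsatisfiable, and take any solution of the network. For each variable, pick a literal whose node is false, and consider the assignment that makes the picked literals false. It violates some clause, and all literal nodes of that clause are false. Hence $C$ is false, every $A_i$ is false, and the truth values of all other nodes are determined. So every solution $y$ satisfies $\chi_jy_j\ge1$ for all $j$, where $\chi$ is the strict solution given by the all-false assignment. By both parts of Theorem~\ref{thm:sim}, the game has exactly one BNE.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that the aggregative structure of a concave Cournot game no longer guarantees uniqueness or, unless PPAD${}={}$FP, efficient equilibrium seeking once costs are private. This happens already for three identical firms with independent constant marginal costs, and it does not happen for two. Algorithms that are polynomial in $1/\epsilon$ for incomplete-information aggregative games therefore need a further hypothesis, such as monotonicity.

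The results concern the worst case. The hard instances have rapidly varying curvature, firms that enter the market with small probability, and an accuracy whose exponent we have not optimized. We do not know whether the problem stays hard when the marginal costs themselves are uniformly distributed, or when the demand is fixed and only the independent cost distribution varies.

\begin{thebibliography}{99}

\bibitem{abolhassani} M. Abolhassani, M. Bateni, M. Hajiaghayi, H. Mahini and A. Sawant. Network Cournot competition. arXiv:1405.1794, 2014.

\bibitem{carnevale} G. Carnevale, F. Fabiani, F. Fele, K. Margellos and G. Notarstefano. Tracking-based distributed equilibrium seeking for aggregative games. arXiv:2210.14547, 2022.

\bibitem{chen26} M. Chen, X. Chen, H. Cui, W. Pires and J. Stockwell. On the complexity of mixed equilibria in first-price auctions with correlated priors. arXiv:2610.07858, 2026.

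\bibitem{chenpeng} X. Chen and B. Peng. Complexity of equilibria in first-price auctions under general tie-breaking rules. In \emph{Proc. STOC}, 2023.

\bibitem{deligkas} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{Proc. FOCS}, 2022. arXiv:2209.15149.

\bibitem{einy} E. Einy, O. Haimanko, D. Moreno and B. Shitovitz. On the existence of Bayesian Cournot equilibrium. \emph{Games and Economic Behavior}, 68:77--94, 2010.

\bibitem{etessami} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39:2531--2597, 2010.

\bibitem{filos26} A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender and C. Kokkalis. Settling the complexity of equilibrium computation in symmetric first-price auctions. arXiv:2603.24317, 2026.

\bibitem{filos21} A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender, P. Lazos and D. Po\c{c}as. On the complexity of equilibrium computation in first-price auctions. arXiv:2103.03238, 2021.

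\bibitem{hajiaghayi} M. Hajiaghayi and M. Mahdavi. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931, 2026.

\bibitem{hurkens} S. Hurkens. Bayesian Nash equilibrium in ``linear'' Cournot models with private information about costs. Working paper, 2012.

\bibitem{koshal} J. Koshal, A. Nedi\'c and U. V. Shanbhag. Distributed algorithms for aggregative games on graphs. \emph{Operations Research}, 64:680--704, 2016.

\bibitem{papadimitriou} C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences}, 48:498--532, 1994.

\bibitem{peng} C. Papadimitriou and B. Peng. Public goods games in directed networks. In \emph{Proc. EC}, 2021. arXiv:2106.00718.

\bibitem{rubinstein} A. Rubinstein. Inapproximability of Nash equilibrium. arXiv:1405.3322, 2014.

\bibitem{shi} Y. Shi and B. Zhang. No-regret learning in Cournot games. arXiv:1906.06612, 2019.

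\bibitem{su} Z. Su and H. Xu. Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis. arXiv:2511.15457, 2025.

\bibitem{szidarovszky} F. Szidarovszky and S. Yakowitz. A new proof of the existence and uniqueness of the Cournot equilibrium. \emph{International Economic Review}, 18:787--789, 1977.

\bibitem{ui} T. Ui. Bayesian Nash equilibrium and variational inequalities. \emph{Journal of Mathematical Economics}, 63:139--146, 2016.

\bibitem{zhang} H. Zhang, G. Chen and H. Qin. Bayesian Nash equilibrium seeking for distributed incomplete-information aggregative games. arXiv:2301.04376, 2023.

\end{thebibliography}

\end{document}
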